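# Dendrograms with Short Leaf Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dendrogram displays a clustering at every level of granularity together with a linear order of the points. The clusterings can all be made near-optimal. We ask whether the order can at the same time be a near-shortest path through the points, and we determine the worst-case tradeoff. For the $k$-center objective, achieving approximation ratio $a$ at every level costs a factor of $2+\Theta(1/a)$ in length. For the weighted $k$-median and $k$-means objectives it costs a factor of $\Theta(1+\log n/\log a)$, even in the plane, and the factor remains unbounded for unweighted points. If $4k$ clusters may be used in place of $k$, a factor of $2+\varepsilon$ is again achievable.

## 1 Introduction

Plaxton [15] proved that every metric space has a hierarchical clustering whose $k$-median cost is within a constant factor of optimal for all $k$. The same paper discusses how to order the leaves of the resulting dendrogram, and mentions the common practice of minimizing the sum of the distances between adjacent leaves. We study the compatibility of these two objectives. We first fix notation and review what is known about each of them separately.

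### 1.1 Preliminaries

Let $(U,d)$ be a metric space with $n\ge2$ points, each having a positive weight $w(x)$. Fix an exponent $q\in[1,\infty]$. For a nonnegative function $f$ on $U$, let $\|f\|=(\sum_x w(x)f(x)^q)^{1/q}$, or $\max_x f(x)$ if $q=\infty$. The *cost* of an assignment $\sigma:U\to U$ is $\|d(\cdot,\sigma(\cdot))\|$, and $\mathit{opt}_k$ is the least cost of an assignment with at most $k$ values.

Following [15], we speak of the *radius* objective when $q=\infty$ and of the *error* objective otherwise. The cases $q=\infty,1,2$ are $k$-center, $k$-median, and the square root of $k$-means. Hidden constants may depend on $q$. Claims about running time assume that $q$ is an integer or $\infty$.

A *layout* is a linear order $\pi$ of $U$. Its *length* $\mathit{len}(\pi)$ is the sum of the distances between consecutive points. Let $\mathit{path}(U)$ be the least length of a layout, and let $\mathit{mst}(U)$ be the length of a minimum spanning tree. Then $\mathit{mst}(U)\le\mathit{path}(U)\le2\,\mathit{mst}(U)$. The *lightness* of $\pi$ is $\mathit{len}(\pi)/\mathit{path}(U)$.

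A *hierarchical ordering* [15] is a sequence of assignments $\sigma_n,\dots,\sigma_1$ in which $\sigma_n$ is the identity. Each $\sigma_k$ is obtained from $\sigma_{k+1}$ by merging two clusters and keeping one of their two representatives. A *dendrogram* is a hierarchical ordering together with a layout in which every cluster is an interval. It has *ratio* $a$ if $\mathit{cost}(\sigma_k)\le a\cdot\mathit{opt}_k$ for all $k$.

### 1.2 The hierarchical center and median problems

Dasgupta and Long [8] obtained a constant ratio for radius, and Plaxton [15] did so for error. Lin *et al.* [12] gave a general framework with better constants for error. The best ratio that can always be attained is exactly 4 for radius [2], and is at most 16 for $k$-median [7]. None of these results bounds the length of the layout.

We use the following theorem of Mettu and Plaxton [13], applied to the approximate metric $d^q$. For each finite $q$ there is a constant $c_q$ and a polynomial-time algorithm that numbers the points so that, for all $k$, the set $R_k$ of the first $k$ points satisfies
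$$\|d(\cdot,R_k)\|\le c_q\cdot\mathit{opt}_k.\tag{1}$$

### 1.3 The leaf ordering problem

Bar-Joseph *et al.* [3] compute the shortest layout compatible with a given hierarchy. In the opposite direction, Alpert and Kahng [1] and Climer and Zhang [6] obtain clusters as contiguous pieces of a tour. Both approaches lead to the following question, on which we know of no earlier work.

**Question 1.1** *Does every metric space admit a dendrogram with constant ratio and constant lightness?*

The answer is yes for radius and no for error. For all $a$ above a fixed constant, the worst-case lightness needed for ratio $a$ is as follows. All upper bounds are achieved in polynomial time.

| Objective | Lightness | Theorems |
|---|---|---|
| radius | $2+\Theta(1/a)$ | 1, 2 |
| error | $\Theta(1+\log n/\log a)$ | 3, 4 |
| error, with $4k$ clusters compared to $\mathit{opt}_k$ | at most $2+O(a^{-1/4})$ | 5 |

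The first tradeoff resembles that of shallow-light trees [10], which preserve distances to a single root. Our constant-lightness algorithms combine tree contraction [14] with a credit argument of the kind used for light spanners [5, 11]. Our lower bound for error accumulates backtracking over many scales, as Bertsimas and Grigni [4] do for space-filling curves. In their setting the order is fixed before the points are chosen, whereas here it may depend on the entire instance.

### 1.4 Outline of the paper

Section 2 provides two basic tools. Section 3 settles the radius objective. Sections 4 and 5 prove matching lower and upper bounds for error, and Section 4 also treats unit weights. Section 6 shows that extra clusters restore constant lightness.

## 2 Two Basic Tools

### 2.1 From layouts to dendrograms

A *$k$-segmentation* of a layout $\pi$ cuts it into at most $k$ intervals and assigns each interval to a center in $U$. The center need not lie in the interval. Let $\mathit{seg}_k(\pi)$ be the least cost of a $k$-segmentation. An optimal one can be found by dynamic programming.

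We say that $\pi$ has *ratio* $a$ if $\mathit{seg}_k(\pi)\le a\cdot\mathit{opt}_k$ for all $k$. The layout of a dendrogram with ratio $a$ has ratio $a$. The next lemma gives a converse by adapting the nesting argument of [12] to intervals. It therefore suffices to prove all of our bounds for layouts.

**Lemma 2.1** *Given a layout $\pi$, one can compute in polynomial time a dendrogram with layout $\pi$ such that $\mathit{cost}(\sigma_k)\le24\,\mathit{seg}_k(\pi)$ for all $k$.*

Proof: Let $\sigma$ be the current assignment, whose clusters are intervals, and let $\tau$ be a $k$-segmentation. Among the intervals of $\tau$ that meet it, each cluster chooses one whose center is nearest to its representative. Clusters making the same choice are consecutive. Merge them one adjacent pair at a time, always keeping the representative nearer to the chosen center. At most $k$ clusters remain.

Suppose that the cluster of $x$ chooses center $c$. Then $d(\sigma(x),c)\le d(x,\sigma(x))+d(x,\tau(x))$. Every later representative of $x$ in this process is within $2d(\sigma(x),c)$ of $\sigma(x)$. Hence every assignment produced has cost at most $3\,\mathit{cost}(\sigma)+2\,\mathit{cost}(\tau)$.

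For $j\ge1$, let $B_j=6^{j-1}\mathit{seg}_{n-1}(\pi)$, and let $k_j$ be the least $k$ with $\mathit{seg}_k(\pi)\le B_j$. Put $k_0=n$. Starting from the identity, apply the process in phase $j$ with an optimal $k_j$-segmentation. By induction, the assignments of phase $j$ cost at most $4B_j$. If a merge in phase $j$ leaves $k$ clusters, then $k<k_{j-1}$, and so $\mathit{seg}_k(\pi)\ge B_j/6$. ∎

### 2.2 Strips

A *word* is a possibly empty sequence of points, and $\overline W$ denotes the reverse of $W$. A *strip* is a triple $(u,W,v)$, where $W$ is a word and the *ends* $u,v$ are points. Its *perimeter* is the length of the closed walk $u,W,v,u$.

**Lemma 2.2** *The strips $(u,W,v)$ and $(v,\overline W,u)$ have equal perimeter. Moving an end by a distance $\delta$ increases the perimeter by at most $2\delta$. Given strips $(u,W,v)$ and $(v,W',x)$, each of $(u,WW',x)$ and $(u,WW',v)$ has perimeter at most the sum of their perimeters.*

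Proof: The first two claims are immediate. For the third, shortcut the walk $u,W,v,W',x,v,u$. ∎

We call the last two operations *joining* the strips and *hanging* the second strip on the first. The algorithms of Sections 3 and 6 maintain strips whose words partition $U$, and we write $\Phi$ for their total perimeter. Words are only reversed and concatenated, until a single word $\pi$ remains. Thus $\mathit{len}(\pi)$ is at most the final value of $\Phi$, and every intermediate word is an interval of $\pi$.

## 3 The Radius Objective

In this section $q=\infty$.

**Theorem 1** *For every $\varepsilon\in(0,1]$, one can compute in polynomial time a dendrogram with ratio $O(1/\varepsilon)$ and length at most $(2+\varepsilon)\,\mathit{mst}(U)$.*

We cannot afford to spend $\varepsilon\cdot\mathit{mst}(U)$ at each distance scale. Instead, detours are charged to pieces of a spanning tree that are then discarded permanently.

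### 3.1 Algorithm

We maintain a rooted tree on a subset of $U$, with parent function $p$. The root is its own parent, and a *leaf* is a nonroot node without children. Each node $v$ has a strip $(p(v),W(v),v)$, and each nonroot node has a *credit* $\ell(v)\ge0$.

Initially the tree is a minimum spanning tree, $W(v)=v$, and $\ell(v)=d(v,p(v))$. Thus $\Phi=2\,\mathit{mst}(U)$ and the total credit is $\mathit{mst}(U)$.

Each phase has parameters $r$ and $t=(2+8/\varepsilon)r$. In the first phase $r$ is the minimum interpoint distance, and it doubles after every phase. We stop when only the root remains. A phase has three steps.

1. **Trim.** Let $\eta(v)$ be the largest total credit on a downward path from $v$, excluding $v$ itself, at the start of the step. Working upward, remove each nonroot node with $\eta(v)+\ell(v)\le t$, hanging its strip on that of its parent. Each leaf $v$ of the remaining tree satisfies $\eta(v)\le t<\eta(v)+\ell(v)$. Decrease its credit by $t-\eta(v)$.

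2. **Splice.** Visit the nonroot nodes, descendants before ancestors, skipping nodes already removed. When visiting $v$, repeat the following as long as $\ell(v)<t$ and $u=p(v)$ is a nonroot node whose only child is $v$: join the strips of $u$ and $v$, add $\ell(u)$ to $\ell(v)$, set $p(v)=p(u)$, and remove $u$.

3. **Link.** List the nodes with parents before children and all leaves last. In this order, call a node a *leader* if no earlier leader is within distance $r$, and a *follower* otherwise. For each follower $v$, choose an earlier leader $u$ with $d(u,v)\le r$. Reverse the strip of $v$, move its end $v$ to $u$, and hang it on the strip of $u$. If $v$ was a leaf at the start of the step, remove it. Otherwise make $v$ a child of $u$, with an empty word and with credit $r$.

In Step 3, every nonroot node continues to come after its parent in the list, so we still have a tree. Since the leaves are listed last, none of them acquires a child.

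### 3.2 Analysis

**Lemma 3.1** *The following hold at the end of each phase.*

*(a) Every leaf satisfies $d(v,p(v))\le\ell(v)+2t$, and every other nonroot node satisfies $d(v,p(v))\le\ell(v)$.*

*(b) Every point of $W(v)$ is within distance $11t$ of $v$.*

*(c) Nodes with nonempty words are pairwise more than $r$ apart.*

Proof: By induction, (a) and (b) hold at the start of the phase with $t/2$ in place of $t$. Step 1 lowers credits only at leaves, and by at most $t$, so (a) holds after it. Step 2 preserves (a) by the triangle inequality. Step 3 preserves it because new edges have length at most $r$ and leaves acquire no children.

For (b), track the node whose word contains a given point. In Step 1 it moves along a path with credit at most $t$ and at most one leaf, hence by at most $2t$. In Step 2 it moves at most once, since a visited node is not subsequently removed. By (a), this move is shorter than $3t$. In Step 3 it moves by at most $r\le t/2$. These moves add at most $11t/2$ to the initial bound of $11t/2$.

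Part (c) holds because only leaders have nonempty words. ∎

**Lemma 3.2** *In each phase the total credit decreases by some $\Delta\ge0$, and $\Phi$ increases by at most $\varepsilon\Delta$.*

Proof: Let $\Lambda$ be the number of leaves after Step 1, and let $\mu$ be the number of followers. By Lemma 2.2, Steps 1 and 2 do not increase $\Phi$. Each follower adds at most $2r$ for moving an end and $2r$ for its new empty strip. So $\Phi$ increases by at most $4\mu r$.

Step 1 destroys at least $t$ credit at or below each remaining leaf, for a total of at least $t\Lambda$. Step 2 preserves both the total credit and the number of leaves.

After Step 2, a node with credit below $t$ is a child of the root or of a node with several children. There are at most $2\Lambda$ such children, since each begins an unbranched path to a distinct leaf or nonroot branching node. Step 3 destroys the old credits of all followers. The phase therefore destroys at least
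$$t\Lambda+t\max(0,\mu-2\Lambda)\ge t\mu/2$$
credit, and it creates at most $\mu r$. Hence $\Delta\ge\mu(t/2-r)=4\mu r/\varepsilon$. ∎

We can now prove Theorem 1. The total credit never exceeds $\mathit{mst}(U)$, so the algorithm stops at the latest in the first phase with $t\ge\mathit{mst}(U)$. By Lemma 3.2, the final word $\pi$ has length at most $(2+\varepsilon)\,\mathit{mst}(U)$.

For $k<n$, the value $\mathit{opt}_k$ is at least the minimum interpoint distance. Consider the first phase with $r\ge2\,\mathit{opt}_k$, or the last phase if there is none. In this phase $r<4\,\mathit{opt}_k$. It ends with at most $k$ nonempty words, since points more than $2\,\mathit{opt}_k$ apart lie in different optimal clusters. Lemma 3.1(b) gives
$$\mathit{seg}_k(\pi)\le44(2+8/\varepsilon)\,\mathit{opt}_k,$$
and Lemma 2.1 completes the proof.

### 3.3 A matching lower bound

**Theorem 2** *For every $a\ge1$, there is a metric space in which every layout with ratio $a$ has lightness at least $2+\frac1{12a+1}$.*

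Proof: Regular graphs of every degree at least 3 and arbitrarily large girth exist [9]. Choose an integer $D\ge(6a+2)(12a+1)$ and a connected $2D$-regular graph $H$ of girth greater than $12a$. Let it have $k$ vertices and $L=Dk$ edges, and let $v_0,\dots,v_L$ be an Euler tour.

Form a network from the segment $[0,L]$ and the vertices of $H$ by connecting each integer $i$ to $v_i$ with a *spoke* of length 1. Contracting the spokes turns any cycle of the network into a nonempty closed trail of $H$. Hence all cycles are longer than $12a$.

Let $U$ consist of the multiples of $1/2$ in $[0,L]$, with network distances. Then $\mathit{path}(U)\le L$. Choosing one integer adjacent to each vertex of $H$ shows that $\mathit{opt}_k\le3$.

A layout $\pi$ with ratio $a$ can thus be cut into at most $k$ intervals, each contained in a network ball of radius $3a$. By the girth condition, such a ball is a tree whose paths are shortest paths of the network. For an interval $I$, let $T_I$ be the minimal subtree of its ball containing $I$, and let $|T_I|$ be its length. A closed walk through $I$ in this tree traverses each edge of $T_I$ at least twice. So $I$ contributes at least $2|T_I|-6a$ to $\mathit{len}(\pi)$.

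Suppose that $T_I\cap[0,L]$ has $c_I$ components, and put $c=\sum_Ic_I$. A component containing $y$ points of $U$ has length $(y-1)/2\le6a$. Together the components cover all $2L+1$ points. Therefore $c\ge2L/(12a+1)$, and their total length is at least $L-c/2$. Moreover, $T_I$ contains at least $c_I-1$ spokes. Thus $\sum_I|T_I|\ge L+c/2-k$, and
$$\mathit{len}(\pi)\ge2L+\frac{2L}{12a+1}-(6a+2)k\ge\Big(2+\frac1{12a+1}\Big)L.\qquad∎$$

## 4 A Lower Bound for the Error Objective

From now on $q$ is finite.

**Theorem 3** *For $a\ge2$ and large $n$, there are instances with at most $n$ points in the Euclidean plane on which every layout with ratio $a$ has lightness at least*

*(a) $\Omega(1+\log n/\log a)$, with general weights;*

*(b) $\log n/(\log\log n)^{O(1)}$, with unit weights, if $q>1$ and $a$ is fixed;*

*(c) $\Omega(\log\log n)$, with unit weights, if $q=1$ and $a$ is fixed.*

The basic configuration is a hub with two horizontal arms and a single point, the flag, just above it. The weights force each arm to grow from the hub without interruption in the layout. They also force the flag to lie next to the resulting block. The hub has only two sides in the layout, so one arm is traversed twice. We repeat this at many scales while keeping the shortest path of bounded length.

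### 4.1 Construction

Fix integers $A\ge2$ and $h\ge1$, and put
$$K=8A+1,\qquad g=2+\lceil\log_2h\rceil,\qquad s_i=K^{-i}.$$
Divide the unit interval of the horizontal axis into cells of width $s_i$, and let $V_i$ be the set of their midpoints. Since $K$ is odd, $V_i\subseteq V_{i+1}$.

For $1\le i\le h$, a *hub of stage $i$* is a point $v\in V_i$ with $d(v,V_{i-1})\ge(A+1)s_i$. The number of these hubs is $n_i=6AK^{i-1}\ge\frac23K^i$. The *flag* of $v$ is $v+(0,As_{i+g})$. The *arm points* of $v$ are the points $v\pm(js_{i+\tau},0)$ for the integer pairs $(\tau,j)$ satisfying one of the following:

- $\tau=g$ and $1\le j\le AK$;
- $1<\tau<g$ and $A<j\le AK$;
- $\tau=1$ and $A<j\le2A$.

These ranges fit together because $AKs_{i+\tau}=As_{i+\tau-1}$. The two outermost arm points are the *tips*. Their distance from $v$ is $2As_{i+1}\in[s_i/5,s_i/4]$. We call the flag and the arm points the *attendants* of $v$.

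Let $O_1=V_1$. Stage $i$ forms $O_{i+1}$ from $O_i$ by adding the following *classes* of points, in order:

1. the flags of all hubs of stage $i$;
2. one class of arm points for each pair $(\tau,j)$, in order of increasing distance from the hub;
3. the remaining points of $V_{i+1}$.

Let $U=O_{h+1}$, and regard $O_1$ as the first class. Put $M=\lceil2K^{gq+3}\rceil$. In the *coarse weighting*, the points of the last class have weight 1, and the weight is multiplied by $M$ from each class to the preceding one. The *fine weighting* is defined in the same way after splitting every class into singleton classes.

For an attendant $z$ of a hub $v$ of stage $i$, we define two numbers $\delta,\gamma$ and a set of *kin*.

- If $z$ is the flag, then $\delta=As_{i+g}$ and $\gamma=A$. Its only kin is $v$.
- If $z$ is an arm point with indices $(\tau,j)$, then $\delta=s_{i+\tau}$ and $\gamma=\max(j,A)$. Its kin are $v$ and the arm points of $v$.

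In both cases $s_{i+g}\le\delta\le\gamma\delta\le s_i/4$.

### 4.2 Analysis

The lemmas of this subsection apply to both weightings.

**Lemma 4.1** *(a) We have $|U|\le2K^{h+g}$ and $\mathit{path}(U)\le2$.*

*(b) The points of $O_{i+1}$ are pairwise at least $s_{i+g}$ apart.*

*(c) Each attendant $z$ is within $\delta$ of a heavier point. Any other point of weight at least $w(z)$ is either kin of $z$ or at distance at least $\gamma\delta$ from $z$.*

Proof: The points of $O_{i+1}$ on the axis lie in $V_{i+g}$. Its flags lie above distinct points of $V_i$, at height at least $s_{i+g}$. This gives (b) and the bound on $|U|$. Following the axis with a detour to each flag gives $\mathit{path}(U)\le1+2hAK^{-g}\le2$.

Let $z$ be an attendant of a hub $v$ of stage $i$. The heavier point required in (c) is $v$ or the preceding point of the same arm.

We claim that every point of $O_i\setminus\{v\}$ has horizontal distance at least $s_i$ from $v$. This is clear for points of $V_i$, and for earlier flags, which lie above $V_{i-1}$. Any other point of $O_i$ is an arm point of a stage $i'<i$ with $i'+\tau>i$. It lies within $AKs_{i'+\tau}\le As_i$ of $V_{i-1}$, so the claim follows from the definition of a hub.

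The attendants of the other hubs of stage $i$ are at least $s_i/2$ from $z$. It remains to consider the distance from an arm point $z$ to the flag of its own hub. This is at least $\max(j\delta,As_{i+g})\ge\gamma\delta$, since $j\le A$ implies $\tau=g$. ∎

Fix a layout $\pi$. An attendant $z$ is *anchored* if some interval of $\pi$ containing $z$ contains exactly one point heavier than $z$, and that point is kin of $z$. A hub is *good* if all its attendants are anchored.

**Lemma 4.2** *If stage $i$ has $b_i$ good hubs, then $\mathit{len}(\pi)\ge\frac15\sum_ib_is_i$.*

Proof: Let $v$ be a good hub of stage $i$. Call its flag and the points of $O_i\setminus\{v\}$ *barriers*. Barriers are heavier than the arm points of $v$ and are not their kin. So no barrier lies in $\pi$ between an arm point and the point anchoring it. By induction on decreasing weight, no barrier lies between $v$ and any of its arm points. Since the flag is anchored, no point of $O_i$ lies between it and $v$.

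Among the flag and the two tips, two lie on the same side of $v$ in $\pi$. Call them $x$ and $y$, with $x$ between $v$ and $y$. Then $x$ is a tip, because the flag is a barrier. Every vertical line strictly between $v$ and $x$ separates $x$ from both $v$ and $y$.

Let $\chi_i(\xi)$ be the number of times that $\pi$, restricted to $O_i$, crosses the vertical line at $\xi$. We ignore lines through points of $U$. Passing to $O_{i+1}$ inserts points into the gaps of this sequence, including the gaps at its two ends. Each gap initially has at most one crossing, and insertions do not reduce its number of crossings.

The points $x$ and $y$ are inserted into the same gap next to $v$. That gap then has at least two crossings for each $\xi$ between $v$ and $x$. Thus $\chi_{i+1}\ge\chi_i+1$ on a range of length at least $s_i/5$. These ranges are disjoint for different hubs of stage $i$. The lemma follows from $\mathit{len}(\pi)\ge\int\chi_{h+1}$. ∎

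In the next two lemmas, $G$ is a class of attendants of stage $i$, with common weight $w$ and parameters $\delta,\gamma$. Let $H$ be the set of heavier points, and let $k=|H|$.

**Lemma 4.3** *We have $\mathit{opt}_k^{\,q}\le2|G|w\delta^q$.*

Proof: Use $H$ as the set of centers. The class $G$ contributes at most $|G|w\delta^q$. Each lighter point is within $s_i\le K^g\delta$ of $V_i\subseteq H$.

The class $u$ positions after $G$ has at most $K^{3u}|G|$ points. This is trivial for the fine weighting. For the coarse weighting, that class has at most $K^{i+u+1}$ points, while $|G|\ge K^{i-1}$. The lighter points therefore contribute at most
$$|G|w\delta^qK^{gq}\sum_{u\ge1}(K^3/M)^u\le|G|w\delta^q.\qquad∎$$

Given a $k$-segmentation $\sigma$ of $\pi$, call a point of $G$ *displaced* if it is at least $\gamma\delta/2$ from its center. Call a point of $H$ *displaced* if it is at least $s_{i+g}/2$ from its center.

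**Lemma 4.4** *The number of hubs with an unanchored attendant in $G$ is at most twice the number of displaced points. The latter number is at most $\mathit{cost}(\sigma)^q/(w(\gamma\delta/2)^q)$.*

Proof: Suppose that $Y$ points of $H$ are displaced. By Lemma 4.1(b), the other $k-Y$ lie in distinct intervals of $\sigma$. At least $k-2Y$ of these intervals contain no further point of $H$, and we call them *regular*. At most $2Y$ intervals of $\sigma$ are irregular.

An undisplaced point of $G$ in a regular interval is at distance less than $\gamma\delta$ from the unique point of $H$ there. By Lemma 4.1(c), it is anchored. Two undisplaced points of $G$ in the same irregular interval are less than $\gamma\delta$ apart, so they belong to the same hub. Thus at most $2Y$ hubs have an unanchored, undisplaced attendant in $G$. This proves the first claim.

For the second, note that $Ms_{i+g}^q\ge(\gamma\delta)^q$. Hence every displaced point contributes at least $w(\gamma\delta/2)^q$ to $\mathit{cost}(\sigma)^q$. ∎

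If $\pi$ has ratio $a$, Lemmas 4.3 and 4.4 bound the number of hubs with an unanchored attendant in $G$ by
$$4|G|(2a/\gamma)^q.\tag{2}$$

### 4.3 Proof of Theorem 3

For (a), use the fine weighting with $A=\lceil13a\rceil$. Then (2) is less than 1, so every hub is good. Lemmas 4.1 and 4.2 give lightness at least $h/15$. Since $|U|\le2K^{2h+2}$, we can take $h=\Omega(\log n/\log a)$ whenever this quotient exceeds a suitable constant. Otherwise the claim is trivial.

For (b) and (c), replace each point $z$ by $w(z)$ coincident copies of unit weight. This leaves $\mathit{opt}_k$ unchanged for $k<|U|$, and only these values of $k$ are used. The copies can afterward be moved to distinct positions. There are finitely many layouts and these optima are positive, so a small enough perturbation changes every relevant ratio and length by a factor less than 2. It thus suffices to treat coincident copies, with $2a$ renamed $a$.

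Fix a layout of the copies that has ratio $a$ for these values of $k$, and fix an optimal $k$-segmentation for each. Selecting one copy of each point induces a layout of $U$ that is no longer, together with segmentations of it.

For (b), use the coarse weighting and select the copies uniformly at random. The expected $q$th power of the cost of an induced segmentation equals the $q$th power of the original cost. So (2) holds in expectation. Over the attendant classes of one stage,
$$\sum\gamma^{-q}\le(A+1)A^{-q}+g\sum_{j>A}j^{-q}\le\Big(2+\frac g{q-1}\Big)A^{1-q}.$$
Since $|G|\le2n_i$, a suitable $A=O(g^{1/(q-1)})$ makes the expected number of good hubs at least $n_i/2$ in every stage. By Lemma 4.2, the layout has length at least $h/15$.

There are $O(hgAK)$ classes and $\log M=O(g\log K)$. Hence the logarithm of the number of copies is $h(\log h)^{O(1)}$. This proves (b).

For (c), use the fine weighting with $A=\lceil13a\rceil$. The segmentation associated with an attendant class $\{z\}$ costs at most $2aw\delta$. Define displaced copies by the same distance thresholds as before. This segmentation displaces at most a $4a/A$ fraction of the copies of $z$. Since $Ms_{i+g}\ge A\delta$, it displaces at most a $(4a/A)M^{1-u}$ fraction of the copies of the point $u$ classes earlier.

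Summing over all segmentations, at most a $12a/A<1$ fraction of the copies of any point are ever displaced. Select copies that are never displaced. By Lemma 4.4 all hubs are good, so the layout has length at least $2h/15$. The number of copies is at most $M^{|U|}=2^{2^{O(h)}}$, which proves (c). ∎

## 5 A Matching Upper Bound for the Error Objective

**Theorem 4** *For every $a$ above a constant depending on $q$, one can compute in polynomial time a dendrogram with ratio $a$ and length $O(1+\log n/\log a)\cdot\mathit{mst}(U)$.*

Remark: This matches Theorem 3(a), and matches Theorem 3(b) up to a power of $\log\log n$. For unit-weight $k$-median at constant ratio, we leave open the gap between $\log\log n$ and $\log n$.

The following standard doubling argument is also used in Section 6.

**Lemma 5.1** *Given $F\ge1$, one can compute in polynomial time sets $U=S_0\supseteq\dots\supseteq S_m$, with $|S_m|=1$, that have the following property. Suppose that $\phi_0$ is the identity and that assignments $\phi_1,\dots,\phi_m$ satisfy*
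$$d(\phi_{j-1}(x),\phi_j(x))\le F\cdot d(\phi_{j-1}(x),S_j)\tag{3}$$
*for all $x$ and $j$. Then for each $k$ there is a $j$ with $|S_j|\le k$ and $\mathit{cost}(\phi_j)\le8c_qF^2\mathit{opt}_k$.*

Proof: With $R_k$ as in (1), let $e_k=\|d(\cdot,R_k)\|$ and $B_j=(4F)^{j-1}e_{n-1}$. For $j\ge1$, let $S_j$ be the smallest $R_k$ with $e_k\le B_j$. Stop at the first singleton. By (3) and the triangle inequality,
$$\mathit{cost}(\phi_j)\le(1+F)\,\mathit{cost}(\phi_{j-1})+FB_j.$$
Induction gives $\mathit{cost}(\phi_j)\le2FB_j$. For $k<n$, the least $j$ with $|S_j|\le k$ satisfies $B_j\le4Fe_k$, and the claim follows from (1). For $k=n$, take $j=0$. ∎

### 5.1 Algorithm

Fix $b\ge2$ and apply Lemma 5.1 with $F=2b$. Write $S_m=\{o\}$. The *level* of a point is the largest $j$ for which it lies in $S_j$. Compute a layout $P$ of length $L\le2\,\mathit{mst}(U)$, and let $\mathit{pos}(u)\in[0,L]$ be the position of $u$ along $P$.

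The *scale* $R(u)$ of a point $u$ of level $j<m$ is the least number among $L,L/b,L/b^2,\dots$ that is at least $d(u,S_{j+1})$. Thus $R(u)<b\cdot d(u,S_{j+1})$.

Points with the same scale $R$ and the same value of $\lfloor\mathit{pos}(u)/R\rfloor$ form a *group*. In each group, choose a member of highest level as the *head*. List the other members in the order of $P$, followed by the head. The *parent* of the group is a point of higher level than the head that is nearest to the head. It is within $R$ of the head and within $2R$ of every member.

Define words $Z(u)$ by induction on level. The word of a group listed as $u_1,\dots,u_s$ is $Z(u_1)\cdots Z(u_s)$. The word $Z(u)$ consists of $u$ followed by the words of the groups with parent $u$, in nondecreasing order of the levels of their heads. Every point of $Z(u)$ other than $u$ has lower level than $u$. The output is $\pi=Z(o)$, which contains each point exactly once.

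### 5.2 Analysis

**Lemma 5.2** *We have $\mathit{len}(\pi)\le(10\lceil\log_bn\rceil+5)L$.*

Proof: For a group of scale $R$, the closed walk from its parent through its members in their listed order has length at most $5R$. Inserting these walks at their parents and shortcutting yields $\pi$.

There are at most $2L/R$ groups of scale $R$, and at most $\lceil\log_bn\rceil$ scales exceed $L/n$. The groups of all other scales number at most $n$, so they contribute at most $5L$. ∎

**Lemma 5.3** *For each $j<m$, there is a map $f_j:S_j\to S_{j+1}$ that fixes $S_{j+1}$, satisfies $d(u,f_j(u))\le2b\cdot d(u,S_{j+1})$, and has fibers that are intervals of $\pi$ restricted to $S_j$.*

Proof: Let $u$ have level $j$. We choose $f_j(u)$ within $2R(u)$ of $u$, and check that every point of $S_j$ between $u$ and $f_j(u)$ has the same image.

Suppose that the head of the group of $u$ has level above $j$. Let $f_j(u)$ be the next member of the group with level above $j$. It exists because the head is listed last. The intervening points of $S_j$ are level-$j$ members of this group, and they have the same image.

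Otherwise, let $f_j(u)$ be the parent of the group. Only groups whose heads have level at most $j$ precede this group at that parent. So each intervening point of $S_j$ is a level-$j$ member of a group with the same parent and a head of level $j$. It too is mapped to the parent. ∎

Put $\phi_{j+1}=f_j\circ\phi_j$. By induction, $\phi_j$ fixes $S_j$ and its fibers are $|S_j|$ intervals of $\pi$. Lemmas 5.1 and 2.1 give a dendrogram with ratio $O(b^2)$. Taking $b$ to be a suitable constant multiple of $\sqrt a$ proves Theorem 4.

## 6 Constant Lightness with Extra Clusters

Lemma 4.4 relies on there being no spare intervals. We now show that a constant factor more intervals removes the obstruction in every metric space.

**Theorem 5** *For every $\varepsilon\in(0,1]$, one can compute in polynomial time a dendrogram of length at most $(2+\varepsilon)\,\mathit{mst}(U)$ such that $\mathit{cost}(\sigma_{4k})=O(\varepsilon^{-4})\cdot\mathit{opt}_k$ whenever $4k\le n$.*

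### 6.1 Algorithm

We maintain an unrooted tree on a subset of $U$. Each node $v$ has a *closed strip* $(v,W(v),v)$. Each edge $e=uv$ has a credit $\ell(e)\ge d(u,v)$, a *joint* $z_e\in U$, and two strips $(u,W(u,e),z_e)$ and $(v,W(v,e),z_e)$. Node $v$ *owns* the points of $W(v)$ and of the words $W(v,e)$.

A *fresh* edge has empty words, its joint at one endpoint, and credit equal to its length. We start with a minimum spanning tree of fresh edges and with $W(v)=v$. We use three operations.

- *Insert* a fresh edge.
- *Delete* an edge. Its strips are hung on the closed strips of their owners, and its credit is destroyed.
- *Contract* a node $u$ of degree 1 or 2 into a neighbor $v$ along an edge $e$. First join strips to obtain $(v,\,W(v,e)\overline{W(u,e)}W(u),\,u)$. If $u$ has degree 1, hang this on the closed strip of $v$ and destroy the credit of $e$. If $u$ has another edge $e'$, join the strip to $(u,W(u,e'),z_{e'})$, replace the endpoint $u$ of $e'$ by $v$, and add $\ell(e)$ to $\ell(e')$.

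By Lemma 2.2, only insertion increases $\Phi$, and it does so by twice the length of the edge.

Let $C=1+2/\varepsilon$, and apply Lemma 5.1 with $F=(2C+1)(2C+3)$. In phase $j=1,\dots,m$, write $S=S_j$ and $\rho(v)=d(v,S)$. To *link* a node is to insert an edge from it to a nearest point of $S$. All points of $S$ will be nodes at the start of the phase. Let $T$ be the minimal subtree containing them.

1. **Remove the branches outside $T$.** Orient the edges outside $T$ toward $T$, and visit the nodes outside $T$, children first. When visiting $v$, let $D_v$ consist of $v$ and its remaining descendants, and let $z\in D_v$ minimize $\rho$. Suppose that the parent edges of the nodes of $D_v$ have total credit greater than $C\rho(z)$. Then *detach* $D_v$: delete the parent edge of $v$, link $z$, and contract $D_v$ leaf by leaf into the other endpoint of the new edge. After all visits, contract the remaining nodes outside $T$ into $T$, leaf by leaf.

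2. **Shorten the paths of $T$.** Let $Q$ consist of $S$ and the nodes of degree at least 3 in $T$. Start with $X=\emptyset$ and scan the other nodes by nondecreasing $\rho$. Add $v$ to $X$ if its tree distance to $Q\cup X$, measured in credit, exceeds $C\rho(v)$. The nodes of $Q\cup X$ cut $T$ into paths. Contract each interior node of such a path into the end nearer in credit.

3. **Eliminate $X$.** For each $x\in X$ in turn, link $x$, delete the other edge at $x$ on the resulting cycle, and contract $x$ along the new edge.

The remaining nodes are those of $Q\supseteq S$. If there are at least two, finish the phase by prefixing each $W(v)$ to one of the words $W(v,e)$ and emptying $W(v)$. This is a join. After phase $m$ a single node remains, and its word is the output $\pi$.

### 6.2 Analysis

**Lemma 6.1** *Step 3 is well defined, and $\mathit{len}(\pi)\le(2+\varepsilon)\,\mathit{mst}(U)$.*

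Proof: By the scanning order, each $x\in X$ is at credit distance greater than $C\rho(x)$ from all other nodes of $Q\cup X$. So after Step 2 it has degree 2, and both of its edges have credit greater than $C\rho(x)$. Eliminating another node of $X$ cannot raise the degree of $x$ or lower the credit of a surviving edge. Thus $x$ can be contracted when its turn comes, and the edge deleted at that time has credit greater than $C\rho(x)$.

Consequently, in both Steps 1 and 3, each insertion of length $\lambda$ is accompanied by the destruction of at least $C\lambda$ credit. Let $\Lambda$ be the total length inserted in all phases. The total credit ever created is $\mathit{mst}(U)+\Lambda$, so $C\Lambda\le\mathit{mst}(U)+\Lambda$. Hence
$$\Phi\le2\,\mathit{mst}(U)+2\Lambda\le(2+\varepsilon)\,\mathit{mst}(U).\qquad∎$$

**Lemma 6.2** *Let $\phi_j(x)$ be the owner of $x$ after phase $j$. These assignments satisfy (3).*

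Proof: Ownership changes only by contraction. Consider a node $u$ outside $T$. If $u\in D_v$ and $D_v$ is not detached when $v$ is visited, then $u$ is within $C\rho(u)$ of the parent of $v$. So a node that is never detached moves by at most $C\rho(u)$ in Step 1.

If $u$ is detached with $D_v$, the same observation gives $d(u,v)\le C\rho(u)$ and $d(v,z)\le C\rho(z)$. Since $\rho(z)\le\rho(u)$, the node $u$ moves by at most $(2C+1)\rho(u)$.

Thus Step 1 takes every node $u$ to a node $y$ of $T$ with $d(u,y)\le(2C+1)\rho(u)$, and hence $\rho(y)\le(2C+2)\rho(u)$. Step 2 moves $y$ by at most $C\rho(y)$, and Step 3 adds at most $(C+1)\rho(y)$. The total is at most $(2C+1)(2C+3)\rho(u)$. ∎

Every leaf of $T$ lies in $S_j$, so $|Q|\le2|S_j|$. Phase $j$ therefore ends with at most $4|S_j|$ nonempty words. Each is an interval of $\pi$ with a single owner, so $\phi_j$ is a $4|S_j|$-segmentation. Lemmas 5.1 and 6.2 give $\mathit{seg}_{4k}(\pi)\le8c_qF^2\mathit{opt}_k$. Theorem 5 now follows from Lemmas 6.1 and 2.1.

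## References

[1] C. J. Alpert and A. B. Kahng. Multiway partitioning via geometric embeddings, orderings, and dynamic programming. *IEEE Transactions on Computer-Aided Design*, 14, 1995.

[2] A. Arutyunova and H. Röglin. The price of hierarchical clustering. *Algorithmica*, 87, 2025.

[3] Z. Bar-Joseph, D. K. Gifford, and T. S. Jaakkola. Fast optimal leaf ordering for hierarchical clustering. *Bioinformatics*, 17 (Suppl. 1), 2001.

[4] D. Bertsimas and M. Grigni. Worst-case examples for the spacefilling curve heuristic for the Euclidean traveling salesman problem. *Operations Research Letters*, 8, 1989.

[5] G. Borradaile, H. Le, and C. Wulff-Nilsen. Greedy spanners are optimal in doubling metrics. In *Proceedings of SODA*, 2019.

[6] S. Climer and W. Zhang. Rearrangement clustering: Pitfalls, remedies, and applications. *Journal of Machine Learning Research*, 7, 2006.

[7] W. Dai. A 16-competitive algorithm for hierarchical median problem. *Science China Information Sciences*, 57, 2014.

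[8] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70, 2005.

[9] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, 12, 1963.

[10] S. Khuller, B. Raghavachari, and N. E. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 14, 1995.

[11] H. Le and S. Solomon. Towards a unified theory of light spanners I: Fast (yet optimal) constructions. arXiv:2106.15596, 2021.

[12] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39, 2010.

[13] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

[14] G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *Proceedings of FOCS*, 1985.

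[15] C. G. Plaxton. Approximation algorithms for hierarchical location problems. Technical Report TR-02-60, University of Texas at Austin, November 2002.
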